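\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\No}{N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\bg}{\bar\gamma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Minimax inference under a sublinear perturbation]{Minimax inference for non-ergodic fractional Ornstein-Uhlenbeck type processes with periodic mean under a smooth sublinear perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shevchenko and Woerner estimate the growth rate $\alpha>0$ of a fractional Ornstein-Uhlenbeck process with periodic mean at rate $e^{\alpha n}$, and the weights of periodic functions with zero integral at rate $\sqrt n$. We determine what remains of these rates if the drift contains an unknown term $g(x)$ of order $|x|^\gamma$, $0<\gamma<1$, with a small Lipschitz constant. The smoothness of $g$ in $\log|x|$ is prescribed by a known concave, superlogarithmic weight $\omega$; Gevrey and analytic classes are examples. The process is observed on $[0,n]$, the Hurst index $H\in[\frac12,1)$ is known, and the periodic functions are bounded, with zero integral and Sobolev regularity $H-\frac12$.

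Their weights can be estimated consistently if and only if the Fourier coefficients of every nonzero signal satisfy $\sum|k|^{2H-1}\omega(k)|c_k|^2=\infty$. In that case we find the asymptotic minimax bound with its exact constant. The rate is always slower than $\sqrt n$. Trigonometric signals admit no consistent estimator, and for $H=\frac12$ step functions admit one exactly when the class of perturbations is quasi-analytic. The minimax rate for $\alpha$ is $e^{(1-\gamma)(\alpha n+d_n)}$, where $d_n$ is a truncated Denjoy-Carleman integral of $\omega$.
\end{abstract}
\maketitle

\section{Introduction}
Seasonal effects in fractional diffusions are commonly modelled by the equation
\[dX_t=(L(t)+\alpha X_t)\,dt+\sigma\,dB^H_t,\qquad L=\sum_{i=1}^p\mu_i\phi_i,\]
where $B^H$ is a fractional Brownian motion (fBm), the $\phi_i$ are known $1$-periodic functions, and $X$ is observed on $[0,n]$.

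For the ergodic case $\alpha<0$, the least squares estimator of $(\mu,\alpha)$ was analysed in \cite{DFK} when $H=\frac12$ and in \cite{DFW,BESV} when $H>\frac12$. For the non-ergodic case $\alpha>0$, Shevchenko and Woerner \cite{SW}, building on the case $L=0$ in \cite{BESO}, proved strong consistency and obtained the rates $e^{\alpha n}$ for $\alpha$ and $n^{1-H}$ for $\mu$. They improved the latter to $\sqrt n$ for functions $\phi_i$ with zero integral. The range $\frac12\le H<1$ is treated in \cite{BEF}.

These results assume a drift that is exactly linear in the state. One may hope that asymptotic linearity suffices, since the process escapes to infinity. For Brownian noise and a \emph{known} sublinear term in the drift, the estimators of $\alpha$ do behave as in the linear case \cite{DK}. An \emph{unknown} term with compact support was considered for null recurrent diffusions in \cite{HK}. We are not aware of published minimax results for exponentially growing solutions with an unknown term that persists at infinity.

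Here we determine how far the results of \cite{SW} extend in this direction. We study
\[dX_t=(L(t)+\alpha X_t+g(X_t))\,dt+\sigma\,dB^H_t,\qquad H\in[\tfrac12,1).\]
The unknown function $g$ has Lipschitz constant at most $\alpha/2$. For large $|x|$ it equals $|x|^\gamma$, $0<\gamma<1$, times a function of $\log|x|$ whose spectrum decays like $e^{-\omega(\lambda)}$. The weight $\omega$ is concave and grows faster than the logarithm. The $\phi_i$ are bounded, with zero integral and Sobolev regularity $H-\frac12$. The parameters are bounded, and $H,\sigma,\gamma,\omega$ are known.

The difficulty is easy to describe. Since $\log|X_t|$ is close to $\alpha t$ plus a constant, a periodic function of $\log|x|$ acts like a periodic function of time. (Such log-periodic terms are familiar from discrete scale invariance \cite{Sor}.) It turns out that the $k$-th Fourier coefficient $c_k$ of the signal carries information up to the time $\omega(2\pi k/\alpha)/(\gamma\alpha)$ and, to first order, none afterwards. For $p=1$ the resulting information is
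\[I_n=\frac1{\sigma^2\Gamma(2H+1)\sin(\pi H)}\sum_{k\ne0}|2\pi k|^{2H-1}|c_k|^2\min\Big(n,\frac{\omega(2\pi k/\alpha)}{\gamma\alpha}\Big),\]
where $\alpha$ is given its largest admissible value. We prove the following.
\begin{itemize}
\item A consistent estimator of $\mu$ exists if and only if $I_n\to\infty$. In that case $\No(0,I_n^{-1})$ is the sharp asymptotic minimax bound (Theorems \ref{th:1} and \ref{th:2}). The rate $\sqrt n$ is never attainable over the whole class, however small the perturbations are.
\item For step functions, that is, seasonal dummy variables, the criterion becomes $\int_1^\infty\omega(\lambda)\lambda^{2H-3}d\lambda=\infty$ (Proposition \ref{prop:jump}). At $H=\frac12$ this is the Denjoy-Carleman condition for quasi-analyticity. For $H>\frac12$ and analytic perturbations the rate is $n^{H-1/2}$.
\item The minimax rate for $\alpha$ is (Theorem \ref{th:3})
\[e^{(1-\gamma)(\alpha n+d_n)},\qquad d_n=\frac2\pi\int_0^\infty\frac{\min(\omega(\lambda),n)}{1+\lambda^2}\,d\lambda .\]
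It is faster than $e^{(1-\gamma)\alpha n}$ exactly in the quasi-analytic case.
\end{itemize}
All lower bounds concern this enlarged model and apply to arbitrary estimators.

Several tools are borrowed. A Gaussian prior on the drift of a diffusion has a Gaussian posterior, see e.g. \cite{PPRS}. This allows us to choose the perturbation that imitates the signal after seeing the path. Sharp spectral cut-offs are known to give exact constants for analytic classes \cite{GLT}. The logarithmic integrals and outer functions in the proof of Theorem \ref{th:3} come from the classical theory of quasi-analyticity, in particular from Beurling's work, see \cite{Koo}.

Section \ref{sec:set} fixes the model and Section \ref{sec:con} defines the estimators. In Section \ref{sec:aux} we analyse the paths and prove a Bayesian inequality. The main theorems follow in Section \ref{sec:main}, and three technical statements are deferred to the Appendix.

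\section{Setting}\label{sec:set}
Let $H\in[\frac12,1)$, $\sigma>0$ and $x_0\in\R$ be known, and put $s=H-\frac12$. For an integer $n$ we observe on $[0,n]$ the pathwise solution of
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^t\big(L_\mu(r)+\alpha X_r+g(X_r)\big)dr+\sigma B^H_t .
\end{equation}
Here $L_m=\sum_{i=1}^pm_i\phi_i$ for $m\in\R^p$. The $\phi_i$ are known, bounded, $1$-periodic and orthonormal in $L^2([0,1])$, and they have zero integral. Let $c_k(m)$ be the Fourier coefficient of $L_m$ with respect to $e_k(t)=e^{2\pi ikt}$. We assume that
\begin{equation}\label{eq:sob}
\sum_{k\ne0}|k|^{2s}|c_k(m)|^2<\infty\quad\text{for all }m\in\R^p .
\end{equation}
The sum is then at most a constant times $|m|^2$. The assumption holds for all functions of bounded variation, and it is void for $H=\frac12$.

Let $\omega$ be an even continuous function which is increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(\lambda)/\log\lambda\to\infty$. Then $\omega$ is subadditive, $\omega(\lambda)\lesssim1+|\lambda|$, and $e^{-c\omega}$ decays faster than any power for each $c>0$. In particular, for fixed $c,\kappa>0$,
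\begin{equation}\label{eq:gauss}
e^{-c(\lambda-\lambda')^2}\lesssim e^{\kappa\omega(\lambda')-\kappa\omega(\lambda)},\qquad\lambda,\lambda'\in\R .
\end{equation}
The Beurling algebra $A_\omega$ consists of the real functions
\[F(u)=\int e^{i\lambda u}\nu(d\lambda)\quad\text{with}\quad\|F\|_\omega:=\int e^{\omega(\lambda)}|\nu|(d\lambda)<\infty,\]
where $\nu$ is a complex measure. The norm is submultiplicative and translation invariant, and $\|F^{(l)}\|_{\kappa\omega}\lesssim\|F\|_\omega$ for every $l$ and $\kappa<1$.

The weight $\omega(\lambda)=\theta|\lambda|^a$ gives Gevrey functions for $0<a<1$, and functions analytic in a strip for $a=1$. As usual, we call $\omega$ \emph{quasi-analytic} if $\int_1^\infty\omega(\lambda)\lambda^{-2}d\lambda=\infty$. This is the condition under which $A_\omega$ contains no nonzero function with compact support, cf. \cite{Bj,Koo}.

Fix $\gamma\in(0,1)$, $0<\alpha_0\le\alpha_1$ and $M_1,M_2>0$, and write $\bg=1-\gamma$. Let $\mathcal G$ be the class of functions $g:\R\to\R$ with Lipschitz constant at most $\alpha_0/2$ such that
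\[g(\pm x)=x^\gamma F_\pm(\log x)\ \text{ for }x\ge1,\qquad\|F_\pm\|_\omega\le M_2 .\]
For instance, small multiples of $\arctan x$ and $\log(1+x^2)$ belong to $\mathcal G$ if $\omega(\lambda)=\theta|\lambda|$ with $\theta<\pi/2$. The unknown parameter is
\[\vartheta=(\mu,\alpha,g)\in\Theta:=\{|\mu|\le M_1\}\times[\alpha_0,\alpha_1]\times\mathcal G .\]
Uniformly on $\mathcal G$ we have $|g'(x)|\lesssim|x|^{-\bg}$ almost everywhere, and hence
\begin{equation}\label{eq:g}
|g(x)|\lesssim(1+|x|)^\gamma,\qquad|g(x)-g(y)|\lesssim|x-y|^\gamma .
\end{equation}
For $F\in A_\omega$ let $g_F$ be the odd function that equals $x^\gamma F(\log x)$ for $x\ge1$ and is linear on $[-1,1]$. It depends linearly on $F$ and has Lipschitz constant $\lesssim\|F\|_\omega$. So there is $M_0>0$ such that $g_F\in\mathcal G$ whenever $\|F\|_\omega\le M_0$.

We use three further norms. With $\hat f(\lambda)=\int f(t)e^{-i\lambda t}dt$ and $|r|<\frac12$, put
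\[\|f\|_{(r)}^2=\frac1{2\pi}\int|\lambda|^{2r}|\hat f(\lambda)|^2d\lambda .\]
For bounded $w$ supported in $[0,n]$ one has (see \cite{PT})
\begin{equation}\label{eq:iso}
\Var\int w\,dB^H=V_H\|w\|^2_{(-s)},\qquad V_H=\Gamma(2H+1)\sin(\pi H).
\end{equation}
Next, $\|f\|_{\Hn}$ denotes the norm of $\int_0^\cdot f(r)dr$ in the Cameron-Martin space of $B^H$ on $[0,n]$. Finally, fix $\beta\in(s,H)$ and let $[f]_j$ be the sum of the supremum norm and the $\beta$-H\"older seminorm of $f$ on $[j,j+1]$. We write $f=O_\beta(e^{bt})$ if $[f]_j\lesssim e^{bj}$ for all integers $j\ge0$.

The identity matrix is $E_p$, and $\Phi$ is the standard normal distribution function. Implied constants never depend on $n$, $k$, $m$ or $\vartheta\in\Theta$.

\section{Construction of the estimators}\label{sec:con}
We begin with a heuristic. To imitate $e_k$ from time $t$ onwards, $g$ has to oscillate with frequency $2\pi k/\alpha$ in $\log|x|$ for $|x|\ge e^{\alpha t}$. This requires a norm of about $e^{\omega(2\pi k/\alpha)-\gamma\alpha t}$. In the least favourable case $\alpha=\alpha_1$, imitation is therefore possible after the time
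\[\tau_k=\frac{\omega(2\pi k/\alpha_1)}{\gamma\alpha_1}.\]
Accordingly, we define a positive definite $p\times p$ matrix $I_n$ by
\[m^TI_nm=\frac1{\sigma^2V_H}\sum_{k\ne0}|2\pi k|^{2s}|c_k(m)|^2\min(n,\tau_k).\]
Our estimator of $\mu$ abandons each harmonic shortly before it can be imitated.

Fix $\kappa\in(0,1)$ and set
\[T_k=\kappa\min(n,\tau_k),\qquad\chi_k(t)=\Phi(t)-\Phi(t-T_k).\]
Let $\rho_n:\R\to[0,1]$ be smooth, supported in $[0,n]$ and equal to one on $[1,n-1]$, with two derivatives bounded uniformly in $n$. Choose $k_n$ such that $\sum_{|k|>k_n}|k|^{2s}|c_k(m)|^2\le|m|^2/n$ for all $m$. The weight
\[w_m(t)=\frac{\rho_n(t)}{\sigma^2V_H}\sum_{0<|k|\le k_n}|2\pi k|^{2s}c_k(m)\chi_k(t)e_k(t)\]
is real, smooth and linear in $m$. With the preliminary estimator $\tilde\alpha_n=\log|X_n/X_{n-1}|$ (zero if undefined) we put
\[\hat\mu_n=(\kappa I_n)^{-1}P_n,\qquad\text{where}\quad m^TP_n=\int_0^nw_m(t)\,(dX_t-\tilde\alpha_nX_t\,dt).\]

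\begin{proposition}\label{prop:dec}
We have $\kappa I_n(\hat\mu_n-\mu)=\sigma R_n+(Q_n-\kappa I_n)\mu+D_n$, where
\begin{gather*}
m^TR_n=\int_0^nw_m\,dB^H,\qquad m^TQ_n\mu=\int_0^nw_mL_\mu\,dt,\\
m^TD_n=\int_0^nw_m(t)\big(g(X_t)+(\alpha-\tilde\alpha_n)X_t\big)dt .
\end{gather*}
\end{proposition}
\begin{proof}
Substitute \eqref{eq:sde} into the definition of $P_n$.
\end{proof}

To estimate $\alpha$, call $a\in[\alpha_0,\alpha_1]$ \emph{plausible} if some $\tilde g\in\mathcal G$ satisfies
\begin{equation}\label{eq:plaus}
\max_{t\le n}\Big|X_t-x_0-\int_0^t\big(aX_r+\tilde g(X_r)\big)dr\Big|\le n^2 .
\end{equation}
Let $\hat\alpha_n$ be the smallest plausible value, or $\alpha_0$ if there is none. The class $\mathcal G$ is compact for locally uniform convergence, by the Arzel\`a-Ascoli theorem and the tightness of the measures $\nu$. Hence the minimum exists and is measurable.

\section{Auxiliary results}\label{sec:aux}
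The first two lemmas describe the paths of $X$. The third controls the terms in Proposition \ref{prop:dec}, and the last two prepare the lower bounds.

\begin{lemma}\label{l:1}
The limit $\xi=\lim_{t\to\infty}e^{-\alpha t}X_t$ exists almost surely. The events
\[\Omega_K=\big\{[B^H]_j\le K(1+j)\text{ for all }j\ge0,\ |\xi|\ge1/K\big\}\]
satisfy $\inf_\Theta P_\vartheta(\Omega_K)\to1$ as $K\to\infty$. On $\Omega_K$ we have $|\xi|\lesssim1$ and
\[X_t=\xi e^{\alpha t}(1+\eta_t),\qquad\eta=O_\beta(e^{-\bg\alpha t}).\]
\end{lemma}
Here and below, constants on $\Omega_K$ may depend on $K$ but not on the path. In particular, there is a constant integer $t_0$ such that $|\eta_t|\le\frac12$ and $|X_t|\ge1$ for $t\ge t_0$.
\begin{proof}
The variable $\sup_j[B^H]_j/(1+j)$ is almost surely finite, by the Borel-Cantelli lemma and the stationarity of increments. Suppose that it is at most $K$. We have
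\[e^{-\alpha t}X_t=x_0+\sigma e^{-\alpha t}B_t^H+\int_0^te^{-\alpha r}\big(L_\mu(r)+\sigma\alpha B^H_r+g(X_r)\big)dr .\]
By \eqref{eq:g}, $y_t=\max_{r\le t}e^{-\alpha r}|X_r|$ satisfies $y_t\lesssim(1+y_t)^\gamma$, so $y_t\lesssim1$. Thus $\xi$ exists and is bounded. With $\mathcal Sf(t)=\int_0^\infty e^{-\alpha r}f(t+r)dr$ we obtain
\begin{equation}\label{eq:S}
X_t-\xi e^{\alpha t}=\sigma B^H_t-\mathcal S(L_\mu+\sigma\alpha B^H)(t)-\mathcal S(g(X))(t).
\end{equation}
Since $(\mathcal Sf)'=\alpha\mathcal Sf-f$, a bound $|f(t)|\lesssim e^{b\alpha t}$ with $b<1$ implies $\mathcal Sf=O_\beta(e^{b\alpha t})$. So \eqref{eq:S} is $O_\beta(e^{\gamma\alpha t})$, which gives the estimate of $\eta$.

It remains to show that $|\xi|$ is rarely small. Write $B^H=\tilde B+\zeta h$, where $\zeta=B_1^H$ and $h(t)=\E[B^H_tB^H_1]$. Then $\tilde B$ is independent of $\zeta$. The function $h$ is absolutely continuous, nondecreasing and sublinear, with $h(0)=0$ and $h(1)=1$.

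Fix $\tilde B$, and let $\Delta$ be the difference of the solutions for the values $\zeta+d/\sigma$ and $\zeta$, where $d>0$. Then $\Delta'=b_t\Delta+dh'$, where $b_t\ge\alpha/2$ is a difference quotient of $\alpha x+g(x)$. Hence $\Delta_t\ge de^{\alpha(t-1)/2}$ for $t\ge1$. By \eqref{eq:g} we also have $b_t\ge\alpha-C\Delta_t^{-\bg}$, and therefore
\[\lim_{t\to\infty}e^{-\alpha t}\Delta_t\ge d\exp(-\alpha_1-C'd^{-\bg})=:\epsilon(d).\]
The function $\epsilon$ is increasing. So the values of $\zeta$ with $|\xi|<\epsilon(d)/2$ form a set of diameter at most $d/\sigma$, and $P_\vartheta(|\xi|<\epsilon(d)/2)\le d/\sigma$.
\end{proof}

\begin{lemma}\label{l:2}
Let $q=(1+\gamma)/2$ and $0<\kappa'<1$. Call a function \emph{admissible} if it has the form $\sum_{l=0}^Ne^{-l\bg\alpha t}F_l(\alpha t)$ with $N\lesssim1$ and $\|F_l\|_{\kappa'\omega}\lesssim1$. On $\Omega_K$ there are admissible functions $U$ and $\tilde U$ such that
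\[\eta_t=e^{-\bg\alpha t}U(t)+O_\beta(e^{-q\alpha t}),\qquad g(X_t)=e^{\gamma\alpha t}\big(\tilde U(t)+O_\beta(e^{-q\alpha t})\big).\]
\end{lemma}
\begin{proof}
Admissible functions are $O_\beta(1)$, and their sums and products are admissible. For $t\ge t_0$ we have $g(X_t)=e^{\gamma\alpha t}\mathcal F(\alpha t,\eta_t)$, where
\[\mathcal F(u,y)=|\xi|^\gamma(1+y)^\gamma F_{\sgn\xi}\big(u+\log|\xi|+\log(1+y)\big).\]
Every partial derivative of $\mathcal F$ is bounded on $\R\times[-\frac12,\frac12]$. The functions $\partial_y^l\mathcal F(\alpha t,0)$ are admissible, being combinations of translated derivatives of $F_{\sgn\xi}$.

Suppose that the first expansion holds with some $b\in(0,q]$ in place of $q$. By Lemma \ref{l:1} this is true for $b=\min(\bg,q)$ and $U=0$. Choose $N$ with $N\bg\ge1$. Taylor's formula with integral remainder gives
\[\mathcal F(\alpha t,\eta_t)=\sum_{l<N}\partial_y^l\mathcal F(\alpha t,0)\frac{\eta_t^l}{l!}+O_\beta(e^{-\alpha t}),\]
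and $\eta_t^l=(e^{-\bg\alpha t}U(t))^l+O_\beta(e^{-b\alpha t})$. Thus the second expansion holds with $b$ in place of $q$. The interval $[0,t_0]$ only affects the constants.

Now insert this into \eqref{eq:S}. The first two terms on its right-hand side are $O_\beta(e^{(1-q)\alpha t})$. The operator $\mathcal S$ maps $e^{(\gamma-l\bg)\alpha t}F(\alpha t)$ to $e^{(\gamma-l\bg)\alpha t}G(\alpha t)$, where
\[G(u)=\int_0^\infty e^{-(l+1)\bg\alpha r}F(u+\alpha r)dr,\qquad\|G\|_{\kappa'\omega}\lesssim\|F\|_{\kappa'\omega}.\]
Dividing by $\xi e^{\alpha t}$, we get the first expansion with $\min(b+\bg,q)$ in place of $b$. Finitely many steps lead to $b=q$.
\end{proof}

\begin{lemma}\label{l:3}
The terms in Proposition \ref{prop:dec} satisfy:
\begin{enumerate}
\item[(1)] $Q_n-\kappa I_n$ is bounded,
\item[(2)] $\big|\sigma(\Var m^TR_n)^{1/2}-(\kappa\,m^TI_nm)^{1/2}\big|\lesssim|m|$,
\item[(3)] $|D_n|\lesssim1$ on $\Omega_K$ for $n>t_0$.
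\end{enumerate}
\end{lemma}
\begin{proof}
The windows $\varrho_k=\rho_n\chi_k$ satisfy $\|\varrho_k'\|_{L^1}+\|\varrho_k''\|_{L^1}\lesssim1$. Both $\int\varrho_k$ and $\int\varrho_k^2$ equal $T_k+O(1)$. By the choice of $k_n$, the frequencies $|k|>k_n$ contribute $O(1)$ to $I_n$.

(1) We have
\[\sigma^2V_H\,m^TQ_n\mu=\sum_{0<|k|\le k_n}\sum_{l\ne0}|2\pi k|^{2s}c_k(m)\overline{c_l(\mu)}\,\hat\varrho_k(2\pi(l-k)).\]
The terms with $l=k$ contribute $\kappa I_n+O(1)$ to $Q_n$. For $l\ne k$ we use $|\hat\varrho_k(2\pi(l-k))|\lesssim|l-k|^{-2}$ and $|k|\le2|l||l-k|$. These terms add up to at most a constant times
\[\sum_{l\ne k}|k|^s|c_k(m)|\,|l|^s|c_l(\mu)|\,|l-k|^{s-2}\lesssim|m||\mu|,\]
by Young's inequality and \eqref{eq:sob}.

(2) This follows from \eqref{eq:iso} and Lemma \ref{l:win} with $r=-s$.

(3) Lemma \ref{l:1} gives $|\tilde\alpha_n-\alpha|\lesssim e^{-\bg\alpha n}$. Apply Lemma \ref{l:2} with $\kappa'\in(\kappa,1)$. On $[0,n]$, the function $g(X)+(\alpha-\tilde\alpha_n)X$ is then the sum of a remainder $v$ with $[v]_j\lesssim e^{(\gamma-q)\alpha j}$ for $j<n$, and of boundedly many terms
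\[f(t)=Ae^{bt}F(\alpha t),\qquad|b|+\|F\|_{\kappa'\omega}\lesssim1,\qquad|A|e^{bt}\lesssim e^{\gamma\alpha t}\text{ on }[0,n].\]

Let $\psi_j$ be translates of a smooth bump function, with $\psi_j=1$ on $[j,j+1]$. Lemma \ref{l:win} for the windows $\psi_j\varrho_k$ gives $\|\psi_jw_m\|_{(-s)}\lesssim|m|$. Hence, by Lemma \ref{l:hol},
\[\Big|\int_0^nw_mv\,dt\Big|\le\sum_{j<n}\|\psi_jw_m\|_{(-s)}\|v1_{[j,j+1]}\|_{(s)}\lesssim|m| .\]

Next consider a term $f$, and let $\nu$ be the measure representing $F$. Since $\int_\R\chi_k(t)e^{zt}dt=e^{z^2/2}\int_0^{T_k}e^{zt}dt$ for complex $z$, inequality \eqref{eq:gauss} yields
\[\Big|\int_\R\chi_kfe_k\,dt\Big|\lesssim e^{\gamma\alpha T_k}\int e^{-(2\pi k+\alpha\lambda)^2/2}|\nu|(d\lambda)\lesssim e^{\gamma\alpha T_k-\kappa'\omega(2\pi k/\alpha)}\lesssim\frac1{|k|}.\]
The last step uses $\gamma\alpha T_k\le\kappa\,\omega(2\pi k/\alpha)$, which holds because $\alpha\le\alpha_1$.

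Outside $[1,n-1]$ we have $|\chi_k(t)|+|\chi_k'(t)|\lesssim e^{-ct^2}$, because $T_k\le\kappa n$. Moreover $|f|+|f'|\lesssim e^{C|t|}$. So the derivative of $(1-\rho_n)\chi_kf$ is bounded in $L^1$, and the integral of this function against $e_k$ is $O(1/|k|)$ as well. Altogether
\[\Big|\int w_mf\,dt\Big|\lesssim\sum_{k\ne0}|k|^{2s-1}|c_k(m)|\lesssim|m|,\]
by the Cauchy-Schwarz inequality, \eqref{eq:sob} and $s<\frac12$.
\end{proof}

We turn to the lower bounds. \emph{For the rest of this section $\alpha=\alpha_1$, and $\kappa>\kappa'>1$.} Let $\mathcal K$ be the separable Hilbert space of real $F\in L^2(\R)$ for which $\hat F$ is locally absolutely continuous and
\[\|F\|_{\mathcal K}^2=\int\big(|\hat F(\lambda)|^2+|\partial_\lambda\hat F(\lambda)|^2\big)e^{2\kappa'\omega(\lambda)}d\lambda<\infty .\]
The Sobolev inequality on unit intervals gives
\begin{equation}\label{eq:eval}
|\hat F(\lambda)|\lesssim e^{-\kappa'\omega(\lambda)}\|F\|_{\mathcal K},\qquad\text{and so}\qquad\|F\|_\omega\lesssim\|F\|_{\mathcal K}.
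\end{equation}

\begin{lemma}\label{l:4}
On $\Omega_K$, for every $m\in\R^p$ there is $F\in\mathcal K$, depending on $\xi$, such that $\|F\|_{\mathcal K}\lesssim|m|$ and, for all $n$,
\[\sigma^{-1}\|L_m-g_F(X)\|_{\Hn}\le(\kappa\,m^TI_nm)^{1/2}+C|m| .\]
\end{lemma}
\begin{proof}
Define
\[\ell(t)=\sum_{k\ne0}c_k(m)\Phi(t-\kappa\tau_k)e_k(t),\qquad F(u)=\sgn(\xi)\,e^{-\gamma u}\,\ell\Big(\frac{u-\log|\xi|}\alpha\Big).\]
For $\Re z>0$ we have $\int\Phi(t-T)e^{-zt}dt=e^{z^2/2-zT}/z$. With $z_k=\gamma\alpha+i(\alpha\lambda-2\pi k)$ this gives
\[\hat F(\lambda)=\sgn(\xi)\,\alpha|\xi|^{-\gamma-i\lambda}\sum_{k\ne0}c_k(m)\frac{e^{z_k^2/2-z_k\kappa\tau_k}}{z_k}.\]
Here $|e^{-z_k\kappa\tau_k}|=e^{-\kappa\omega(2\pi k/\alpha)}$, and differentiation in $\lambda$ produces a factor $O(1+|z_k|+\tau_k)$. For $\kappa''\in(\kappa',\kappa)$ it follows from \eqref{eq:gauss} that
\[|\hat F(\lambda)|+|\partial_\lambda\hat F(\lambda)|\lesssim|m|\sum_ke^{-(\alpha\lambda-2\pi k)^2/4-\kappa''\omega(2\pi k/\alpha)}\lesssim|m|e^{-\kappa''\omega(\lambda)} .\]
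Thus $\|F\|_{\mathcal K}\lesssim|m|$.

For every $b>0$, the function $\Phi$ and its derivatives are $O(e^{bt})$ on $\R$, and $\sum k^2e^{-b\tau_k}<\infty$. Hence $|\ell|+|\ell'|+|\ell''|\lesssim|m|e^{bt}$. For $t\ge t_0$ put $v_t=\alpha^{-1}\log(1+\eta_t)$. Then $g_F(X_t)=\ell(t+v_t)$, and the choice $b=\bg\alpha/2$ gives
\[g_F(X_t)-\ell(t)=v_t\int_0^1\ell'(t+yv_t)dy=|m|\,O_\beta(e^{-\bg\alpha t/2}).\]
The final bound extends to $[0,t_0]$, because $g_F$ has Lipschitz constant $\lesssim|m|$. Lemma \ref{l:hol} now shows that $\|g_F(X)-\ell\|_{\Hn}\lesssim|m|$.

Finally, on $[0,n]$ we have $L_m-\ell=\sum_kc_k(m)\varrho_ke_k$ with the windows $\varrho_k(t)=\rho_{n+2}(t+1)\Phi(\kappa\tau_k-t)$. They satisfy $\int\varrho_k^2\le\kappa\min(n,\tau_k)+C$. Lemma \ref{l:win} with $r=s$ and Lemma \ref{l:hol} give
\[\sigma^{-1}\|L_m-\ell\|_{\Hn}\le(\kappa\,m^TI_nm)^{1/2}+C|m| .\qedhere\]
\end{proof}

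The function $F$ depends on the random phase $\log|\xi|$, so it does not define a fixed alternative. A Gaussian prior overcomes this.

\begin{lemma}\label{l:5}
For every $\kappa>1$ and $\delta>0$ there are a constant $C$ and a probability measure $\pi$ on $\Theta\cap\{\alpha=\alpha_1\}$ with the following property. For all $n$, all estimators $S_n$ and all symmetric convex Borel sets $A\subset\R^p$,
\[\int P_\vartheta(S_n-\mu\in A)\,\pi(d\vartheta)\le\No\big(0,(\kappa^2I_n+CE_p)^{-1}\big)(A)+\delta .\]
\end{lemma}
\begin{proof}
We may assume $\delta<1$. Let $(F_j)$ be an orthonormal basis of $\mathcal K$, and let $\zeta_j$ be independent standard normal variables. By \eqref{eq:eval} we have $\sum_j|\hat F_j(\lambda)|^2\lesssim e^{-2\kappa'\omega(\lambda)}$. Since
\[\E\Big\|\sum_{j=N}^{N'}\zeta_jF_j\Big\|_\omega\le\int\Big(\sum_{j\ge N}|\hat F_j(\lambda)|^2\Big)^{1/2}e^{\omega(\lambda)}d\lambda\to0\quad(N\to\infty),\]
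the series $G=\sum_j\zeta_jF_j$ defines a random element of $A_\omega$.

Take $\mu\sim\No(0,\varepsilon^2E_p)$ and $g=g_{\varepsilon G}$, with $\mu$, $G$ and $B^H$ independent. Let $\mathbb P$ be the joint law of these variables and $X$. Choose $\varepsilon$ so small that the event $\Gamma=\{|\mu|\le M_1,\ \|\varepsilon G\|_\omega\le M_0\}$ has probability at least $1-\delta/3$. Let $\pi$ be the law of $(\mu,\alpha_1,g)$ given $\Gamma$. Then
\[\int P_\vartheta(S_n-\mu\in A)\,\pi(d\vartheta)\le\mathbb P(S_n-\mu\in A)+\delta/3 .\]
By Lemma \ref{l:1} we can choose $K$ with $\mathbb P(\Gamma\cap\Omega_K)\ge1-2\delta/3$.

Fix $N$ and condition on $(\zeta_j)_{j>N}$. By Proposition \ref{prop:gir}, the log-likelihood of $(\mu,\zeta_1,\dots,\zeta_N)$ is a linear function of these variables minus
\[\frac1{2\sigma^2}\Big\|L_\mu+\varepsilon\sum_{j\le N}\zeta_jg_{F_j}(X)\Big\|_{\Hn}^2 .\]
The posterior is therefore Gaussian. The precision matrix $\Pi_N$ of its $\mu$-marginal is the Schur complement given by
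\[m^T\Pi_Nm=\frac{|m|^2}{\varepsilon^2}+\min_{F\in\operatorname{span}(F_1,\dots,F_N)}\Big(\frac{\|F\|_{\mathcal K}^2}{\varepsilon^2}+\frac{\|L_m-g_F(X)\|^2_{\Hn}}{\sigma^2}\Big).\]
Anderson's theorem \cite{And} states that $\No(a,\Sigma)(A)\le\No(0,\Sigma')(A)$ for all $a$ and all $\Sigma\ge\Sigma'$. Hence
\[\mathbb P(S_n-\mu\in A)\le\E\big[\No(0,\Pi_N^{-1})(A)\big].\]
As $N\to\infty$, the matrices $\Pi_N$ decrease to some $\Pi\ge\varepsilon^{-2}E_p$. By dominated convergence the inequality holds with $\Pi$ in place of $\Pi_N$.

For a fixed path, the map $F\mapsto g_F(X)$ is continuous from $\mathcal K$ to the norm $\|\cdot\|_{\Hn}$, by \eqref{eq:eval} and Lemma \ref{l:hol}. So $\Pi$ is given by the same formula with an infimum over all of $\mathcal K$. Lemma \ref{l:4} now yields $\Pi\le\kappa^2I_n+CE_p$ on $\Gamma\cap\Omega_K$. A second application of Anderson's theorem finishes the proof.
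\end{proof}

\section{Asymptotic properties and lower bounds}\label{sec:main}
The assumptions of Section \ref{sec:set} are in force throughout. We first characterise the existence of consistent estimators of $\mu$ and prove the sharp bound. We then evaluate it for signals with jumps, and finally treat $\alpha$.

\begin{theorem}\label{th:1}
There are estimators of $\mu$ that are consistent in probability at every $\vartheta\in\Theta$ if and only if
\begin{equation}\label{eq:D}
\sum_{k\ne0}|k|^{2H-1}\omega(k)|c_k(m)|^2=\infty\quad\text{for every }m\ne0 .
\end{equation}
\end{theorem}
The condition does not involve $\gamma$, $M_1$ or $M_2$, and it remains necessary when $\alpha$ is known. Since $\omega(k)\lesssim|k|$, it fails as soon as one nonzero $L_m$ is Lipschitz continuous. In particular, it fails for every trigonometric basis.
\begin{proof}
By subadditivity, $\tau_k$ and $\omega(k)$ are comparable. So \eqref{eq:D} says that $m^TI_nm\uparrow\infty$ for each $m\ne0$. By compactness of the unit sphere, this is equivalent to $I_n^{-1}\to0$.

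Suppose that \eqref{eq:D} holds, and let $\kappa\in(0,1)$. Proposition \ref{prop:dec} and Lemmas \ref{l:1} and \ref{l:3} give
\begin{equation}\label{eq:clt}
(\kappa I_n)^{1/2}(\hat\mu_n-\mu)=\sigma(\kappa I_n)^{-1/2}R_n+o_P(1)\quad\text{uniformly on }\Theta .
\end{equation}
The leading term is centred Gaussian and does not depend on $\vartheta$. Its covariance tends to $E_p$ by Lemma \ref{l:3}\,(2). So $\hat\mu_n$ is consistent.

Suppose now that $m^TI_nm$ is bounded for some unit vector $m$. Apply Lemma \ref{l:5} with $\kappa=2$ and $\delta=\frac14$. The variances
\[m^T(4I_n+CE_p)^{-1}m\ge(4m^TI_nm+C)^{-1}\]
are bounded away from zero. So there is $r>0$ such that
\[\int P_\vartheta\big(|m^T(S_n-\mu)|\le r\big)\pi(d\vartheta)\le\tfrac12\]
for all $n$ and $S_n$. For a consistent sequence, the integral would tend to one by dominated convergence.
\end{proof}

\begin{theorem}\label{th:2}
Assume \eqref{eq:D}.
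\begin{enumerate}
\item[(1)] For every $\kappa\in(0,1)$ we have $(\kappa I_n)^{1/2}(\hat\mu_n-\mu)\stackrel d\to\No(0,E_p)$, uniformly on $\Theta$.
\item[(2)] For every symmetric convex Borel set $A\subset\R^p$,
\[\lim_{n\to\infty}\ \sup_{S_n}\ \inf_{\vartheta\in\Theta}P_\vartheta\big(I_n^{1/2}(S_n-\mu)\in A\big)=\No(0,E_p)(A),\]
where the supremum runs over all estimators.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is \eqref{eq:clt}. The boundary of a convex set is a null set, so (1) shows that the lower limit in (2) is at least $\No(0,\kappa^{-1}E_p)(A)$ for every $\kappa<1$.

For $\kappa>1$ apply Lemma \ref{l:5} to the set $I_n^{-1/2}A$. Since $I_n^{-1}\to0$,
\[I_n^{1/2}(\kappa^2I_n+CE_p)^{-1}I_n^{1/2}\to\kappa^{-2}E_p .\]
So the upper limit is at most $\No(0,\kappa^{-2}E_p)(A)+\delta$. Let $\kappa\to1$ and $\delta\to0$.
\end{proof}

\begin{corollary}
Whether or not \eqref{eq:D} holds, for every sequence of estimators $S_n$ there is $\vartheta\in\Theta$ under which $\sqrt n(S_n-\mu)$ is not tight.
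\end{corollary}
\begin{proof}
By \eqref{eq:sob} and dominated convergence, $I_n/n\to0$. Take $\delta=\frac12$ in Lemma \ref{l:5}, and let $A$ be the ball of radius $x_n/\sqrt n$. If $x_n\to\infty$ slowly enough, the Gaussian term tends to zero. Tightness at every $\vartheta$ would make the left-hand side tend to one.
\end{proof}

For functions of bounded variation, define the jump matrix $J$ by
\[m^TJm=\sum_{t\in[0,1)}\big(L_m(t+)-L_m(t-)\big)^2 .\]
It is positive definite, for example, whenever the $\phi_i$ are step functions.

\begin{proposition}\label{prop:jump}
Let the $\phi_i$ have bounded variation over a period, and let $J$ be positive definite. Then $\mu$ can be estimated consistently if and only if
\[\int_1^\infty\omega(\lambda)\lambda^{2H-3}d\lambda=\infty .\]
In that case
\[I_n\sim\frac J{\pi\sigma^2V_H}\int_1^\infty\lambda^{2H-3}\min\Big(n,\frac{\omega(\lambda/\alpha_1)}{\gamma\alpha_1}\Big)d\lambda .\]
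In particular, for $H=\frac12$ a consistent estimator exists if and only if $\omega$ is quasi-analytic.
\end{proposition}
\begin{proof}
Let $f_n(\lambda)$ be the last integrand, and put $a_k=|2\pi kc_k(m)|^2$. Then
\[m^TI_nm=\frac2{\sigma^2V_H}\sum_{k\ge1}a_kf_n(2\pi k).\]
The $a_k$ are the squared moduli of the Fourier coefficients of the measure $dL_m$. They are bounded, and by Wiener's theorem \cite{Kat} their Ces\`aro means converge to the sum of its squared atoms, which is $m^TJm$.

Since $\omega(\lambda)/\lambda$ is nonincreasing, $f_n$ is decreasing. It is also bounded on $[1,\infty)$ uniformly in $n$. If the first integral of the proposition converges, then $I_n$ is bounded. Otherwise $\int_1^\infty f_n\to\infty$, and summation by parts gives
\[\sum_{k\ge1}a_kf_n(2\pi k)\sim m^TJm\sum_{k\ge1}f_n(2\pi k)\sim\frac{m^TJm}{2\pi}\int_1^\infty f_n(\lambda)d\lambda .\]
Theorem \ref{th:1} completes the proof.
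\end{proof}

\begin{remark}
In Proposition \ref{prop:jump} take $\omega(\lambda)=\theta|\lambda|^a$ with $0<a\le1$, and put $b=\theta/(\gamma\alpha_1^{1+a})$. For $a<2-2H$ there is no consistent estimator. Otherwise
\[I_n\sim\frac J{\pi\sigma^2V_H}\times\begin{cases}\dfrac ba\log n,&a=2-2H,\\[2ex]\dfrac{a\,b^{(2-2H)/a}}{(2-2H)(a+2H-2)}\;n^{1-(2-2H)/a},&a>2-2H.\end{cases}\]
For analytic perturbations $(a=1)$ the optimal rate is thus $n^{H-1/2}$ if $H>\frac12$, and $\sqrt{\log n}$ if $H=\frac12$.
\end{remark}

We now consider $\alpha$. For $x>0$ put
\[d_x=\frac2\pi\int_0^\infty\frac{\min(\omega(\lambda),x)}{1+\lambda^2}d\lambda,\qquad\text{and let}\qquad r_n(\alpha)=e^{(1-\gamma)(\alpha n+d_n)} .\]
Since $\omega(\lambda)\lesssim1+|\lambda|$, the derivative of $d_x$ is $O(1/x)$. Hence $d_{cn}=d_n+O(1)$ for each $c>0$.

\begin{theorem}\label{th:3}
Let $\alpha_0<\alpha_1$. Then $r_n(\alpha)$ is the minimax rate for $\alpha$, in the following sense.
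\begin{enumerate}
\item[(1)] $\displaystyle\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\vartheta\in\Theta}P_\vartheta\big(r_n(\alpha)|\hat\alpha_n-\alpha|>x\big)=0$.
\item[(2)] There is $c>0$ such that $\displaystyle\liminf_{n\to\infty}\inf_{S_n}\sup_{\vartheta\in\Theta}P_\vartheta\big(r_n(\alpha)|S_n-\alpha|\ge c\big)\ge\tfrac13$.
\end{enumerate}
\end{theorem}
Condition \eqref{eq:D} is not needed here. The sequence $d_n$ is bounded exactly when $\omega$ is not quasi-analytic, and then the simple estimator $\tilde\alpha_n$ already has the optimal rate. In the quasi-analytic case, the drift can be extrapolated beyond the observed range by the distance $d_n$ in $\log|x|$. For $\omega(\lambda)=\theta|\lambda|$ the rate is $(e^{\alpha n}n^{2\theta/\pi})^{1-\gamma}$.
\begin{proof}
(1) It suffices to show that $\delta=\hat\alpha_n-\alpha$ is $O(1/r_n(\alpha))$ on $\Omega_K$ for large $n$. We may assume $\delta\ne0$. We treat $\xi>0$; the other sign is symmetric.

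For large $n$ the pair $(\alpha,g)$ satisfies \eqref{eq:plaus}. Hence so does $(\hat\alpha_n,\tilde g)$ for some $\tilde g\in\mathcal G$. The function $f(x)=\delta x+\tilde g(x)-g(x)$ thus obeys
\begin{equation}\label{eq:avg}
\Big|\int_t^{t'}f(X_r)dr\Big|\le4n^2,\qquad t,t'\in[0,n].
\end{equation}
Taking the interval $[n-1,n]$, we get $|\delta|\lesssim e^{-\bg\alpha n}$. Consequently $|f'(x)|\lesssim x^{-\bg}$ for $1<x\le\max_{t\le n}X_t$.

Let $t\in[n/3,n]$ and $h=e^{-\gamma\alpha t/2}$. By \eqref{eq:sde}, the oscillation of $X$ on $[t-h,t]$ is $O(he^{\alpha t}+n)$. Applying \eqref{eq:avg} to this interval gives
\[|f(X_t)|\lesssim n^2/h+e^{-\bg\alpha t}(he^{\alpha t}+n)\lesssim n^2e^{\gamma\alpha t/2}.\]
For $u\ge0$ we have
\[e^{-\gamma u}f(e^u)=G(u):=\delta e^{\bg u}+F(u),\qquad\|F\|_\omega\le2M_2,\]
and the right-hand side defines $G$ on all of $\R$. Put $u_n=\log X_n=\alpha n+O(1)$. Then $|G|\lesssim1$ on $(-\infty,u_n]$. By the bound on $f(X_t)$ and the continuity of $X$, there is $c>0$ with $|G|\le e^{-cn}$ on $[u_n/2,u_n]$.

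Define $u_*$ by $|\delta|e^{\bg u_*}=A$. We choose the constant $A$ so large that $u_*\ge u_n$ and
\begin{equation}\label{eq:A}
A\int_0^\infty e^{-v-v^2/2}dv-2M_2\int_\R e^{-v-v^2/2}dv\ge1 .
\end{equation}
Let $G_*(u)=G(u)e^{-(u-u_*)^2/2}$. By \eqref{eq:gauss} we have $|\hat G_*(\lambda)|\lesssim e^{-\omega(\lambda)}$, and the bounds on $G$ give $\int_{-\infty}^{u_n}|G_*|\lesssim e^{-cn}$. The entire function
\[\Lambda(z)=\int_0^\infty G_*(u_n+v)e^{-zv}dv\]
is bounded on $\Re z\ge0$, and it therefore satisfies $|\Lambda(i\lambda)|\lesssim e^{-\min(\omega(\lambda),cn)}$. The Poisson inequality for bounded holomorphic functions yields
\[\log|\Lambda(1)|\le\frac1\pi\int_\R\frac{\log|\Lambda(i\lambda)|}{1+\lambda^2}d\lambda\le C-d_{cn}.\]
On the other hand, \eqref{eq:A} shows that $|\Lambda(1)|\ge e^{-(u_*-u_n)}$. Hence $u_*\ge\alpha n+d_n-C'$, and $|\delta|=Ae^{-\bg u_*}\lesssim1/r_n(\alpha)$.

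(2) Fix any $\vartheta_0=(\mu,\alpha,0)\in\Theta$ with $\alpha<\alpha_1$, and choose $K$ with $P_{\vartheta_0}(\Omega_K)\ge\frac56$. On $\Omega_K$ we have $\max_{t\le n}|X_t|\le e^{\bar u}$, where $\bar u=\alpha n+C$. For $\Re z>0$ put
\[\Lambda(z)=\frac1{(1+z)^2}\exp\Big(-\frac2\pi\int_0^\infty\frac{z\min(\omega(\lambda),2\alpha n)}{z^2+\lambda^2}d\lambda\Big).\]
The real part of the exponent is a Poisson integral. So $|\Lambda(z)|\le|1+z|^{-2}$, and the boundary values satisfy, almost everywhere,
\[|\Lambda(i\lambda)|=(1+\lambda^2)^{-1}e^{-\min(\omega(\lambda),2\alpha n)} .\]
Since $(\bg^2+\lambda^2)^{-1}-(1+\lambda^2)^{-1}=O((1+\lambda)^{-4})$, we also have $\log\Lambda(\bg)=-\bg d_n+O(1)$.

For $u\le0$, Cauchy's formula for $\Lambda(z)e^{zu}$ in the right half-plane gives
\[F^0(u):=\frac1{2\pi}\int_\R\frac{\Lambda(i\lambda)}{\bg-i\lambda}e^{i\lambda u}d\lambda=\Lambda(\bg)e^{\bg u}.\]
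For $u\in\R$ let $F^1(u)$ be the same integral restricted to $\{\omega(\lambda)\le2\alpha n\}$. It is real, and $\|F^1\|_\omega\lesssim1$. The difference $F^0-F^1$ and its derivative are uniformly $O(e^{-2\alpha n})$.

Choose a constant $c_1>0$ with $c_1\|F^1\|_\omega\le M_0$ for all $n$, and set
\[F_n(u)=-c_1F^1(u-\bar u),\qquad\delta_n=c_1\Lambda(\bg)e^{-\bg\bar u}\asymp1/r_n(\alpha).\]
Then $\vartheta_n=(\mu,\alpha+\delta_n,g_{F_n})\in\Theta$ for large $n$. The drifts under $\vartheta_n$ and $\vartheta_0$ differ by $f(x)=\delta_nx+g_{F_n}(x)$. This function is odd and linear on $[-1,1]$, and
\[f(x)=c_1x^\gamma(F^0-F^1)(\log x-\bar u)\qquad\text{for }1\le x\le e^{\bar u}.\]
Its Lipschitz constant on $[-e^{\bar u},e^{\bar u}]$ is therefore $O(e^{-2\alpha n})$. By Lemma \ref{l:hol}, $\|f(X)\|_{\Hn}\lesssim e^{-\alpha n}$ on $\Omega_K$.

Let $Z_n$ be the likelihood ratio of $\vartheta_n$ to $\vartheta_0$ from Proposition \ref{prop:gir}. Its stochastic integral has quadratic variation $O(e^{-2\alpha n})$ on $\Omega_K$. Hence $Z_n\to1$ in probability on this event, and the total variation distance $\E_{\vartheta_0}(1-Z_n)_+$ is at most $\frac16+o(1)$. Under one of the two parameters, any estimator thus makes an error of at least $\delta_n/2$ with probability at least $\frac5{12}-o(1)$. Since $r_n(\alpha+\delta_n)\ge r_n(\alpha)$, the claim follows.
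\end{proof}

\section{Appendix}
The first lemma states that harmonics with different time windows are almost orthogonal, with an error that does not depend on the lengths of the windows.

\begin{lemma}\label{l:win}
Let $|r|<\frac12$, let $(a_k)_{k\ne0}$ have finite support, and let $\varrho_k\in C_c^2(\R)$ satisfy $\|\varrho_k'\|_{L^1}+\|\varrho_k''\|_{L^1}\le A$. Then
\[\bigg|\Big\|\sum_ka_k\varrho_ke_k\Big\|_{(r)}-\Big(\sum_k|2\pi k|^{2r}|a_k|^2\|\varrho_k\|_{L^2}^2\Big)^{1/2}\bigg|\le C_rA\Big(\sum_k|k|^{2r}|a_k|^2\Big)^{1/2}.\]
The resulting upper bound for the norm extends to infinite sums that converge in $L^2$.
\end{lemma}
\begin{proof}
Integration by parts gives $|\hat\varrho_k(v)|\le A\min(|v|^{-1},v^{-2})$. Put $v_k=\lambda-2\pi k$ and compare
\[Y(\lambda)=|\lambda|^r\sum_ka_k\hat\varrho_k(v_k)\quad\text{with}\quad Y_0(\lambda)=\sum_k|2\pi k|^ra_k\hat\varrho_k(v_k)1_{\{|v_k|<\pi\}} .\]
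For $|v_k|<\pi$ we have $\big||\lambda|^r-|2\pi k|^r\big|\lesssim|v_k||\lambda|^r$. Together with the Cauchy-Schwarz inequality this gives
\[|Y-Y_0|^2\lesssim A^2|\lambda|^{2r}\Big(\sum_k\frac{|a_k|}{1+v_k^2}\Big)^2\lesssim A^2\sum_k|a_k|^2\frac{|\lambda|^{2r}}{1+v_k^2}.\]
As $|2r|<1$, the integral of the right-hand side is $\lesssim A^2\sum|k|^{2r}|a_k|^2$.

The summands of $Y_0$ have disjoint supports, and
\[\frac1{2\pi}\int_{|v|<\pi}|\hat\varrho_k(v)|^2dv=\|\varrho_k\|_{L^2}^2+O(A^2).\]
The triangle inequality in $L^2$ proves the estimate. The last assertion follows from Fatou's lemma.
\end{proof}

\begin{lemma}\label{l:hol}
If $\tilde f\in L^2(\R)$ agrees with $f$ on $[0,n]$, then $\|f\|_{\Hn}\le V_H^{-1/2}\|\tilde f\|_{(s)}$. Moreover $\|f1_{[j,j+1]}\|_{(s)}\lesssim[f]_j$, and hence $\|f\|_{\Hn}\lesssim\sum_{j<n}[f]_j$.
\end{lemma}
\begin{proof}
The norm $\|f\|_{\Hn}$ is the supremum of $\int wf\,dt$ over step functions $w$ on $[0,n]$ with $\Var\int w\,dB^H\le1$. The first claim follows from \eqref{eq:iso} and $|\int w\tilde f\,dt|\le\|w\|_{(-s)}\|\tilde f\|_{(s)}$.

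The second claim is clear for $s=0$. For $s>0$, $\|h\|^2_{(s)}$ is a constant multiple of $\iint|h(t)-h(r)|^2|t-r|^{-1-2s}dt\,dr$. Take $h=f1_{[j,j+1]}$. Pairs inside $[j,j+1]$ contribute $O([f]_j^2)$ because $\beta>s$. Pairs with one point outside do so because $2s<1$.
\end{proof}

We recall the following facts from \cite{DU}. One can write $B^H_t=\int_0^tK_H(t,r)dW_r$ with a deterministic kernel $K_H$ and a Brownian motion $W$ that generates the same filtration as $B^H$. The integral operator $K_H$ maps $L^2([0,n])$ isometrically onto the Cameron-Martin space, and both $K_H$ and its inverse are non-anticipating.

\begin{proposition}\label{prop:gir}
Let $P$ be the law on $[0,n]$ of the solution of \eqref{eq:sde}, where $g$ is any Lipschitz function. Let $P'$ be the law obtained by adding $L_m(t)+f(x)$ to the drift, with $f$ Lipschitz. Then
\[\frac{dP'}{dP}=\exp\Big(\frac1\sigma\int_0^ny_t\,dW_t-\frac1{2\sigma^2}\|L_m+f(X)\|^2_{\Hn}\Big),\]
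where $y=K_H^{-1}\int_0^\cdot(L_m(r)+f(X_r))dr$ and $W$ is the Brownian motion recovered from $X$ under $P$.
\end{proposition}
\begin{proof}
By \eqref{eq:sob} and Lemmas \ref{l:win} and \ref{l:hol}, $y\in L^2([0,n])$ for every $\beta$-H\"older path $X$. It is a non-anticipating functional of the path. Let $\theta_N$ be the first time at which $\int_0^ty_r^2dr$ reaches $N$, or $n$ if there is no such time.

The exponential stopped at $\theta_N$ is a probability density by Novikov's criterion. Under the corresponding measure, Girsanov's theorem shows that $B^H-\sigma^{-1}K_H(y1_{[0,\theta_N]})$ is an fBm. Up to time $\theta_N$, the process $X$ solves the modified equation driven by this fBm. By pathwise uniqueness the formula holds on $\{\theta_N=n\}$. As $N\to\infty$, these sets exhaust the $\beta$-H\"older paths, which carry both laws.
\end{proof}

\begin{thebibliography}{99}
\bibitem{And} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955).
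\bibitem{BESV} S. Bajja, K. Es-Sebaiy and L. Viitasaari, Least squares estimator of fractional Ornstein Uhlenbeck processes with periodic mean, arXiv:1609.08199.
\bibitem{BEF} R. Belfadli, K. Es-Sebaiy and F.-E. Farah, Statistical analysis of the non-ergodic fractional Ornstein-Uhlenbeck process with periodic mean, arXiv:2009.00052.
\bibitem{BESO} R. Belfadli, K. Es-Sebaiy and Y. Ouknine, Parameter estimation for fractional Ornstein-Uhlenbeck processes: non-ergodic case, \emph{Front. Sci. Eng.} 1 (2011).
\bibitem{Bj} G. Bj\"orck, Linear partial differential operators and generalized distributions, \emph{Ark. Mat.} 6 (1966).
\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel, Stochastic analysis of the fractional Brownian motion, \emph{Potential Anal.} 10 (1999).
\bibitem{DFK} H. Dehling, B. Franke and T. Kott, Drift estimation for a periodic mean reversion process, \emph{Stat. Inference Stoch. Process.} 13 (2010).
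\bibitem{DFW} H. Dehling, B. Franke and J. H. C. Woerner, Estimating drift parameters in a fractional Ornstein Uhlenbeck process with periodic mean, arXiv:1509.03163.
\bibitem{DK} H. M. Dietz and Yu. A. Kutoyants, Parameter estimation for some non-recurrent solutions of SDE, \emph{Statist. Decisions} 21 (2003).
\bibitem{GLT} Y. K. Golubev, B. Y. Levit and A. B. Tsybakov, Asymptotically efficient estimation of analytic functions in Gaussian noise, \emph{Bernoulli} 2 (1996).
\bibitem{HK} R. H\"opfner and Yu. A. Kutoyants, On a problem of statistical inference in null recurrent diffusions, \emph{Stat. Inference Stoch. Process.} 6 (2003).
\bibitem{Kat} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed., Cambridge University Press, 2004.
\bibitem{Koo} P. Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.
\bibitem{PPRS} O. Papaspiliopoulos, Y. Pokern, G. O. Roberts and A. M. Stuart, Nonparametric estimation of diffusions: a differential equations approach, \emph{Biometrika} 99 (2012).
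\bibitem{PT} V. Pipiras and M. S. Taqqu, Integration questions related to fractional Brownian motion, \emph{Probab. Theory Related Fields} 118 (2000).
\bibitem{SW} R. Shevchenko and J. H. C. Woerner, Inference for fractional Ornstein-Uhlenbeck type processes with periodic mean in the non-ergodic case, arXiv:1903.08033.
\bibitem{Sor} D. Sornette, Discrete-scale invariance and complex dimensions, \emph{Phys. Rep.} 297 (1998).
\end{thebibliography}
\end{document}
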